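\documentclass[10pt, journal, twocolumn]{IEEEtran}

\usepackage{times}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\begin{document}

\title{A Direct Proof of Cut-Set Submodularity for Relay Networks
with Independent Inputs and Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum cut of several relay network models can be found in polynomial
time because of a theorem of Parvaresh and Etkin: if the inputs are
independent, the outputs are independent given the inputs, and the cut values
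are finite, then the cut value is a submodular function of the cut. We prove
this theorem from one identity. When a node is moved across a cut, the cut
value changes by the mutual information between the signals of that node and
those of the nodes it leaves behind, minus a constant depending only on the
node. The theorem then reduces to the fact that fewer variables carry less
information. The cancellation behind the identity is present in an earlier
proof by Raja and Viswanath, but we need neither their decomposition into
entropies nor the submodularity of entropy. As a result, the same lines apply
when the entropies are infinite or undefined.
\end{abstract}

\section{Introduction}

In a relay network a source communicates with a destination through
intermediate nodes, each of which may hear many of the others. The basic limit
on such communication is the cut-set bound. A cut $\Omega$ is a set of nodes
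containing the source but not the destination, and for a given input
distribution its value is
$F(\Omega)=I(\bX_\Omega;\bY_{\Omega^c}|\bX_{\Omega^c})$, where $X_i$ and $Y_i$
are the signals sent and received at node $i$. With suitable independent
inputs, the smallest cut value is the capacity of the wireless erasure
network~\cite{Dana} and of the deterministic network of Avestimehr, Diggavi and
Tse (ADT). For the Gaussian network it gives the capacity up to a gap that
depends only on the number of nodes~\cite{ADT}.

The number of cuts is exponential in the number of nodes. Parvaresh and
Etkin~\cite[Theorem~1]{PE} showed that $F$ is submodular when the inputs are
independent and the outputs are conditionally independent, so that polynomially
many evaluations suffice to find the minimum. Their results on capacity
computation and power optimization rest on this theorem. The case of layered
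ADT networks had been obtained in~\cite{Goemans,Yazdi}.

We know of three earlier proofs. Parvaresh and Etkin apply the chain rule
repeatedly to write the increment of $F$ in terms of four conditional
entropies, and then examine each of them. Cardone, Tuninetti and
Knopp~\cite[Appendix~A]{CTK} write $F$ as a difference of two conditional
entropies, and verify that the first is submodular and the second modular. The
simplest is due to Raja and Viswanath~\cite[Appendix~D]{RV}. They state it for
layered networks, but the layers play no role in it. In our notation it starts
from
\begin{equation}
\label{eq:RV}
F(\cV\backslash T)=H(\bX_T,\bY_T)-H(\bX_T)-H(\bY_T|\bX_\cV),
\end{equation}
notes that the last two terms are modular in $T$, and applies to the first term
the theorem that joint entropy is submodular.

In this work we compute the increment of $F$ in closed form. Under the same two
independence assumptions, and for finite cut values, every partition of the
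nodes into $A$, $\{a\}$ and $C$ satisfies
\begin{equation}
\label{eq:intro}
F(A\cup a)-F(A)=I(X_a,Y_a;\bX_C,\bY_C)-F(\cV\backslash a).
\end{equation}
This follows from the definition of mutual information by cancelling a product,
and diminishing returns can be read from it, since $C$ shrinks as $A$ grows.

The cancellation is the one that makes two terms of (\ref{eq:RV}) modular, and
the credit for it belongs to~\cite{RV}. What we remove is the rest of that
argument: there are no auxiliary set functions, and no other submodularity
theorem is invoked. For finite alphabets, and for a reader who takes the
submodularity of entropy for granted, this saving is small. It matters more for
the theorem in its stated generality, which includes no assumption on
entropies. All three earlier proofs subtract entropies that can be infinite
even when $F$ is bounded (Example~\ref{ex:infinite}), so they need an extra
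hypothesis or a further argument. Here the only quantities subtracted are
values of $F$.

The identity has two classical relatives. In a network of noiseless one-bit
links carrying independent fair bits, the mutual information in
(\ref{eq:intro}) counts the links between $a$ and $C$, and we recover the usual
edge-counting proof for cuts of a directed graph. For $A=\emptyset$ it says
that the flows into and out of a node add up to a mutual information, which is
a single-letter analogue of the conservation law of Marko~\cite{Marko} and of
Massey and Massey~\cite{Massey}.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:submodular}
gives the proof, followed by examples showing that each of its ingredients is
needed. Section~\ref{sec:models} recalls how the theorem applies to the three
network models.

\section{Notation}
\label{sec:notation}

The finite set of nodes is $\cV$, and we abbreviate $\{a\}$ to $a$. Node $i$
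sends $X_i$ and receives $Y_i$, and we put
\[
Z_i=(X_i,Y_i).
\]
For $T\subseteq\cV$ we write $\bX_T=(X_i)_{i\in T}$, and similarly $\bY_T$ and
$\bZ_T$. Logarithms have base two.

As in~\cite{PE}, the network is described by probability mass functions or
densities. We denote all of them by $p(\cdot)$, with $p=1$ for an empty
argument. Remark~\ref{rmk:general} shows that assuming densities loses no
generality. By definition,
\[
I(U;W|W')=\E\log\frac{p(W|U,W')}{p(W|W')}.
\]
The negative part of this logarithm is always integrable, so finite mutual
informations can be added and subtracted under the expectation. The only
inequality we use is
\begin{equation}
\label{eq:mono}
I(U;W)\le I(U;W,W'),
\end{equation}
which holds because the right side equals $I(U;W)+I(U;W'|W)$ and mutual
information is nonnegative~\cite{Cover}.

\section{Submodularity of the cut value}
\label{sec:submodular}

A function $f:2^\cV\to\mathbb{R}$ is {\em submodular} if, for each node $a$,
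the increment $f(A\cup a)-f(A)$ is non-increasing in
$A\subseteq\cV\backslash a$. This is the definition used in~\cite{PE}. It
presupposes finite values, and the statement below makes that explicit.

\begin{thm}[Parvaresh and Etkin]
\label{thm:main}
Let the inputs $X_i$, $i\in\cV$, be independent, and let the outputs $Y_i$,
$i\in\cV$, be independent given $\bX_\cV$. Then the function
\[
F(A)=I(\bX_A;\bY_{\cV\backslash A}|\bX_{\cV\backslash A}),
\qquad A\subseteq\cV,
\]
assumed finite, is submodular.
\end{thm}

\begin{proof}
For every $T\subseteq\cV$,
\begin{align}
F(\cV\backslash T)
&=\E\log\frac{p(\bY_T|\bX_\cV)}{p(\bY_T|\bX_T)}\nonumber\\
&\stackrel{(a)}{=}
\E\log\frac{\prod_{i\in T}p(X_i)\,p(Y_i|\bX_\cV)}{p(\bZ_T)},
\label{eq:product}
\end{align}
where in (a) we multiply above and below by $p(\bX_T)$ and factor the numerator
by the two independence assumptions.

Let $a\notin A$ and $C=\cV\backslash(A\cup a)$. Add (\ref{eq:product}) for
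$T=C$ and $T=a$, and subtract it for $T=C\cup a$. The numerators cancel,
leaving
\begin{align}
F(A\cup a)+F(\cV\backslash a)-F(A)
&=\E\log\frac{p(Z_a,\bZ_C)}{p(Z_a)\,p(\bZ_C)}\nonumber\\
&=I(Z_a;\bZ_C).
\label{eq:identity}
\end{align}
As $A$ grows, $F(\cV\backslash a)$ stays fixed and $C$ shrinks. By
(\ref{eq:mono}), $F(A\cup a)-F(A)$ does not increase.
\end{proof}

\begin{rmk}
The proof also identifies the cases of equality. By (\ref{eq:identity}), the
increments of $a$ at $A$ and at $B$, where
$A\subseteq B\subseteq\cV\backslash a$, differ by
$I(Z_a;\bZ_{B\backslash A}|\bZ_{\cV\backslash(B\cup a)})$. They agree exactly
when $Z_a$ and $\bZ_{B\backslash A}$ are independent given
$\bZ_{\cV\backslash(B\cup a)}$.
\end{rmk}

\begin{rmk}
\label{rmk:general}
On arbitrary standard Borel alphabets, the finiteness of $F$ supplies the
densities. Let $\mu_i$ be the law of $X_i$, and let $\nu_i(\cdot|x_i)$ be the
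law of $Y_i$ given $X_i=x_i$. Independence of the inputs gives
$I(\bX_{\cV\backslash i};Z_i)=F(\cV\backslash i)<\infty$. Hence the law of
$(\bX_{\cV\backslash i},Z_i)$ has a density with respect to the product of its
two marginals, which is $\nu_i(dy_i|x_i)\prod_j\mu_j(dx_j)$. Call this density
$p(y_i|\bx_\cV)$. Given $\bX_\cV=\bx_\cV$, the vector $\bY_T$ then has density
$\prod_{i\in T}p(y_i|\bx_\cV)$ with respect to
$\prod_{i\in T}\nu_i(\cdot|x_i)$. This measure depends only on $\bx_T$, so
averaging over the other inputs gives a density $p(\by_T|\bx_T)$ with respect
to the same measure. Finally, take $p(x_i)=1$, the density of $X_i$ with
respect to $\mu_i$. Then $p(\bz_T)=p(\by_T|\bx_T)$ is the density of $\bZ_T$
with respect to the product of the laws of the $Z_i$, $i\in T$, and the proof
applies unchanged.
\end{rmk}

The proof uses three facts: the two independence assumptions and inequality
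(\ref{eq:mono}). The next example shows that none of them can be avoided. For
the first, a Gaussian example is given in~\cite{PE}.

\begin{exm}
In each of the following networks, signals that are not mentioned are constant.

(i) Let $\cV=\{1,2,d\}$ and let $X_1=X_2=Y_d$ be a fair bit. Only the
assumption on the inputs fails. The increment of node $2$ is $0$ at $\emptyset$
and $1$ at $\{1\}$, so $F$ is not submodular.

(ii) Let $\cV=\{s,1,2\}$, $Y_1=N$ and $Y_2=X_s\oplus N$, where $X_s$ and $N$
are independent fair bits. Only the assumption on the outputs fails. The
increment of node $2$ is $-1$ at $\{s\}$ and $0$ at $\{s,1\}$, so $F$ is not
submodular.

(iii) Let $\cV=\{s,1,2,3\}$ and $X_s=(Y_1,Y_2,Y_3)=(U,W,W')$, where $U,W,W'$
are any random variables with finitely many values. Both assumptions hold. The
increment of node $1$ is $I(U;W,W')-H(U)$ at $\{s\}$ and $I(U;W)-H(U)$ at
$\{s,3\}$. Thus for such variables (\ref{eq:mono}) is itself a special case of
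Theorem~\ref{thm:main}.
\end{exm}

The second example is a network that the proof covers, but to which the entropy
computations of~\cite{PE,CTK,RV} do not apply as written.

\begin{exm}
\label{ex:infinite}
Let the $X_i$ be independent fair bits and let $Y_j=\sum_{i\ne j}X_i+N_j$, with
addition over the integers. The noises $N_j$ are independent of one another and
of the inputs, and $\Pr(N_j=k)$ is proportional to $1/(k\log^2k)$ for $k\ge2$.
Then $F(A)\le H(\bX_A)=|A|$ is finite. However, $H(N_j)=\infty$ because
$\sum_k 1/(k\log k)$ diverges. For every nonempty $T$, the right side of
(\ref{eq:RV}) therefore has the form $\infty-\infty$.
\end{exm}

\section{Wireless network models}
\label{sec:models}

For completeness we recall the three applications given in~\cite{PE}. In each
of them the inputs are independent, the outputs are conditionally independent
and $F$ is finite, so Theorem~\ref{thm:main} applies. Finding the minimum cut
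between a source $s$ and a destination $d$ then means minimizing the submodular
function $A\mapsto F(A\cup s)$ over $A\subseteq\cV\backslash\{s,d\}$. Orlin's
algorithm~\cite{Orlin} does this with $O(|\cV|^5)$ evaluations of $F$ and
$O(|\cV|^6)$ further arithmetic operations.

\subsection{Deterministic model (ADT)}

Each output is a linear function of the inputs over a field with $q$ elements.
Let $\Lambda_\Omega$ be the matrix that gives the contribution of $\bX_\Omega$
to $\bY_{\Omega^c}$, and take uniform inputs. Given $\bX_{\Omega^c}$, the
vector $\bY_{\Omega^c}$ is uniform on a translate of the range of
$\Lambda_\Omega$. Hence
$F(\Omega)=\operatorname{rank}(\Lambda_\Omega)\log q$, and the rank is
submodular in $\Omega$.

\subsection{Gaussian relay network}

Here $Y_j=\sum_i h_{ij}X_i+N_j$, with independent $\mathcal{CN}(0,1)$ noises.
Take circularly symmetric Gaussian inputs with any fixed powers. Let $H_\Omega$
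be the matrix of gains from $\Omega$ to $\Omega^c$, and let $P_\Omega$ be the
diagonal matrix of the powers in $\Omega$. The resulting submodular function is
$F(\Omega)=\log\det(I+H_\Omega P_\Omega H_\Omega^\dagger)$.

\subsection{Wireless erasure network}

Each node $i$ broadcasts a fair bit. The copy sent to node $j$ is erased with
probability $\epsilon_{ij}$, independently of everything else, and copies from
different senders do not interfere. The nodes of $\Omega^c$ learn exactly those
bits of $\Omega$ that reach at least one of them. The resulting submodular
function is the expected number of such bits,
\[
F(\Omega)=\sum_{i\in\Omega}\Big(1-\prod_{j\in\Omega^c}\epsilon_{ij}\Big).
\]

\end{document}
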